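# A Short Proof of a Corrected Margin Bound for Boosting with Multiple Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the margin bound of Cortes, Mohri, Storcheus, and Suresh (2021) for domain-weighted ensembles. We show that their Theorem 1 is false in its stated generality, so no proof of it at full strength exists. We then give a short sign-randomization argument proving that theorem, with its exact constants, when the domains share a base class closed under negation. For arbitrary base classes, the same argument and a variance estimate prove the bound with one extra term, $2/(\rho\sqrt{m_k})$, for a source with $m_k$ examples and margin $\rho$. This term does not depend on the number of domains, and its order in $m_k$ cannot be improved.

## 1 Motivation

A learner with labeled data from several domains often needs one predictor that is accurate on every mixture of them. Ordinary convex combinations of base predictors can fail at this task, which has led to combinations whose weights depend on the input (Mansour et al., 2008). Cortes et al. (2021) brought this idea to boosting. In their *Q-ensembles*, a base predictor from domain $l$ is multiplied by the probability $\mathsf Q(l|x)$ that $x$ comes from that domain. Their main theorem is a margin bound whose complexity term is only the largest Rademacher complexity of a base class. Is there a simple reason why the weights $\mathsf Q$ should cost nothing?

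The published proof first bounds the complexity of a union of classes by the largest of their complexities. It then removes $\mathsf Q$ from each class by writing a product as a difference of squares and applying Talagrand's contraction lemma to each square. The first step is invalid, and the second loses a factor of two that the statement omits. General results on unions (Cortes et al., 2014; Maurer et al., 2014) can repair the first step, at the price of exponential concentration arguments and a term of order $\rho^{-1}\sqrt{(\log p)/m_k}$ for $p$ domains. Appendix A discusses this work and the origins of the ideas we use.

First, is the published statement true? In Section 2, we show that it fails even when each base class is a single classifier that is perfect on its own domain. Either a further hypothesis or a further term is necessary.

Second, what is a simple route to a valid bound? In Section 3, we express each weight $\mathsf Q(l|x)$ as the correlation of two random signs. The Rademacher variables absorb one sign and the base predictor absorbs the other. A single application of Jensen's inequality then handles the union and the product together, and gives the published bound for a shared symmetric class.

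Third, what holds without any hypothesis? We show that the fluctuations associated with the $p$ classes have *total* variance at most $1/m_k$, because the weights sum to one. This gives a correction with no factor depending on $p$.

## 2 Learning scenario

We use the setting of Cortes et al. (2021). There are $p$ distributions $\mathcal D_1,\dots,\mathcal D_p$ over $\mathcal X\times\{-1,+1\}$. Source $k$ supplies an i.i.d. sample $S_k$ of size $m_k$, with empirical distribution $\widehat{\mathcal D}_k$. For $\lambda$ in the simplex $\Delta$, let $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$ and $\overline{\mathcal D}_\lambda=\sum_k\lambda_k\widehat{\mathcal D}_k$. The loss and the $\rho$-margin loss of $f$ are

$$
\mathcal L(\mathcal D,f)=\Pr_{(x,y)\sim\mathcal D}[yf(x)\le 0],\qquad
\mathcal L_\rho(\mathcal D,f)=\Pr_{(x,y)\sim\mathcal D}[yf(x)\le\rho].
$$

Domain $l$ has a finite nonempty class $\mathcal H_l$ of functions from $\mathcal X$ to $[-1,1]$. For each $x$, $\mathsf Q(\cdot|x)$ is a probability vector on $[p]$, fixed independently of the samples. We call $\mathsf Q$ *exact* if it is the posterior of the domain given $x$ under equal priors. Our upper bounds do not need exactness. The family of Q-ensembles is

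$$
\mathcal F=\operatorname{conv}\Big(\bigcup_{l=1}^p\mathcal G_l\Big),\qquad
\mathcal G_l=\{\mathsf Q(l|\cdot)\,h:h\in\mathcal H_l\}.
$$

A class is *symmetric* if it is closed under negation. The Rademacher complexity of a class $\mathcal G$ on source $k$ is

$$
\mathfrak R_k(\mathcal G)=\mathbb E\Big[\sup_{g\in\mathcal G}\frac1{m_k}\sum_{i=1}^{m_k}\sigma_i\,g(x_i)\Big],
$$

where the inputs $x_i$ are drawn i.i.d. from $\mathcal D_k$ and the $\sigma_i$ are independent uniform signs. The definition printed by Cortes et al. omits the factor $1/m_k$, although the textbook bound they invoke includes it. Proposition 1 below applies under either convention.

Their Theorem 1 asserts that, for fixed $\rho,\delta>0$, with probability at least $1-\delta$, all $f\in\mathcal F$ and $\lambda\in\Delta$ satisfy

$$
\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+\sum_{k=1}^p\lambda_k\left[\frac2\rho\max_{l\in[p]}\mathfrak R_k(\mathcal H_l)+\sqrt{\frac{\log(p/\delta)}{2m_k}}\right].\tag{1}
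$$

This does not account for overfitting through the choice of *which domains* receive weight.

**Proposition 1.** *For every $n\ge1$, there is a scenario with $p=2n+1$ domains and exact $\mathsf Q$ with the following properties. Each $\mathcal H_l$ consists of one $\{-1,+1\}$-valued classifier with zero loss on $\mathcal D_l$. For any $m_p=m\ge n$ and $0<\rho<1/p$, with probability at least $1-e^{-n/32}$, some $f\in\mathcal F$ satisfies*

$$
\mathcal L(\mathcal D_p,f)-\mathcal L_\rho(\widehat{\mathcal D}_p,f)>\frac18\sqrt{\frac nm}.
$$

The proof is in Appendix B. To see that this contradicts (1), take $n=320$, $\delta=0.05$, and $\lambda$ concentrated on domain $p$. A single function has Rademacher complexity zero, so (1) bounds the gap by $\sqrt{\log(12820)/(2m)}<\sqrt{5/m}$. The proposition shows that the gap exceeds $\sqrt{5/m}$ with probability at least $1-e^{-10}$, for every $m\ge320$. Enlarging the constant in front of the complexities therefore cannot repair (1). The weak-learning assumption of Cortes et al. does not help either, since each class contains a perfect classifier.

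We will see that (1) holds if the base classes are both equal and symmetric. Neither condition suffices alone.

**Proposition 2.** *There is a scenario with exact $\mathsf Q$ and a labeling function common to all domains in which (1), with $\delta=1/2$, fails on every sample. The classes $\mathcal H_l$ can be chosen either all equal or all symmetric.*

This proof is also in Appendix B.

## 3 Theoretical analysis

Our analysis rests on one estimate. Define

$$
\mathcal H=\bigcup_{l=1}^p\big(\mathcal H_l\cup-\mathcal H_l\big),\qquad
r_k=\min\Big\{\mathfrak R_k(\mathcal H),\ \ \max_{l\in[p]}\mathfrak R_k(\mathcal H_l)+\frac1{\sqrt{m_k}}\Big\}.
$$

**Lemma 1.** *For every $k\in[p]$, $\mathfrak R_k(\mathcal F)\le r_k$.*

The idea is to give each domain $l$ an independent random sign $\varepsilon_l$, and each point $x_i$ a random domain $K_i\sim\mathsf Q(\cdot|x_i)$. Then $\mathsf Q(l|x_i)=\mathbb E_{K,\varepsilon}[\varepsilon_l\varepsilon_{K_i}]$, so

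$$
\sigma_i\,\mathsf Q(l|x_i)\,h(x_i)=\mathbb E_{K,\varepsilon}\big[(\sigma_i\varepsilon_{K_i})\cdot(\varepsilon_lh)(x_i)\big].
$$

The first factor on the right is a Rademacher variable that does not depend on $l$, and the second is a member of $\mathcal H$. Appendix C gives the full proof, along with those of the next two results.

**Theorem 1.** *Fix $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S_1,\dots,S_p$, all $f\in\mathcal F$ and $\lambda\in\Delta$ satisfy*

$$
\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+\sum_{k=1}^p\lambda_k\left[\frac{2r_k}\rho+\sqrt{\frac{\log(p/\delta)}{2m_k}}\right].\tag{2}
$$

In particular, under exactly the hypotheses of Cortes et al., (1) becomes true once $2/(\rho\sqrt{m_k})$ is added inside the bracket. For the base classes customary in boosting, this term can be removed or absorbed.

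**Corollary 1.**

1. *If one of the classes $\mathcal H_l$ is symmetric and contains all the others, then (1) holds as stated.*
2. *If some $\mathcal H_l$ contains both $h$ and $-h$ for a $\{-1,+1\}$-valued $h$, then (1) holds with $2/\rho$ replaced by $(2+2\sqrt2)/\rho$.*

The first case covers a common family of decision stumps with both polarities, and nested symmetric families such as trees of increasing depth. The main experiments of Cortes et al. use stumps for every domain.

How much smaller could the extra term be in general? Fix $\delta$ and take $\rho=1/(2p)$ in Proposition 1. For large $n$, any term added to (1) must be at least

$$
\frac1{\sqrt m}\left(\frac{\sqrt n}8-\sqrt{\frac{\log(p/\delta)}2}\right)=\Omega\!\left(\frac1{\sqrt{\rho m}}\right)
$$

for all $m\ge n$. Our correction thus has the optimal order in the sample size. We do not claim that its dependence on $\rho$ is optimal.

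## 4 Conclusion

The published margin bound for Q-ensembles is false for arbitrary base classes. One sign-randomization identity proves it, with its original constants, for a shared symmetric class. A variance estimate extends it to all base classes with an additive correction independent of $p$. We leave open whether (1) holds with its original constant for distinct symmetric classes of $\{-1,+1\}$-valued functions.

## A Previous work: more detailed discussion

**The published proof.** The reduction of a mixture bound to $p$ single-source margin bounds is that of Cortes et al. (2021, Appendix E), and we keep it. We replace their estimate of $\mathfrak R_k(\mathcal F)$. That estimate uses $\mathfrak R_k(\bigcup_l\mathcal G_l)\le\max_l\mathfrak R_k(\mathcal G_l)$, which exchanges a maximum and an expectation in the wrong direction. For example, the classes $\{1/2\}$ and $\{-1/2\}$ have complexity zero, but their union does not. Their next step, $\mathfrak R_k(\mathcal G_l)\le2\mathfrak R_k(\mathcal H_l)$, would give $4/\rho$ in (1) instead of $2/\rho$.

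**Unions of classes.** The closest valid tool we know is the lemma of Maurer et al. (2014). On a fixed sample of size $m$, it bounds the complexity of a union of $p\ge4$ classes with values in $[-1,1]$ by the largest complexity plus $4\sqrt{(\log p)/m}$. Its proof combines sub-Gaussian concentration of suprema, a union bound, and integration of the tail. Golowich et al. (2017) use a similar lemma, and the deep boosting bound of Cortes et al. (2014) also has a $\sqrt{\log p}$ term. The second half of our Lemma 1 uses the same split into means and fluctuations as Maurer et al. For Q-ensembles, second moments suffice and the logarithm disappears.

**Mixtures of experts.** Azran and Meir (2004) give bounds involving the sum of the experts' complexities. Akretche et al. (2024) replace the sum by an average, for stochastic gates that satisfy a local differential privacy condition. Both allow the gate to be learned. Here the gate is fixed but otherwise arbitrary.

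**Ideas we use.** Drawing a random expert from the gate goes back to Jacobs et al. (1991). Isolating a component by correlating random signs is classical, and appears for instance in Count Sketch (Charikar et al., 2002). Absorbing bounded multipliers into Rademacher signs by convexity is the usual proof of Kahane's contraction principle (Ledoux and Talagrand, 1991, Chapter 4). Bounding an expected maximum by the largest mean and the sum of the variances is due to Aven (1985). What we add is that one randomization serves all $p$ domains at once, and that the $p$ variances sum to at most $1/m_k$.

## B Proofs of Propositions 1 and 2

We use McDiarmid's inequality (Boucheron et al., 2013, Theorem 6.2) in the following form. If $\Gamma$ is a function of $m$ independent variables, and changing any one of them changes $\Gamma$ by at most $1/m$, then $\Pr[\Gamma\le\mathbb E\Gamma-t]\le e^{-2mt^2}$ for $t>0$.

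*Proof of Proposition 1.* Let $\mathcal X=[n]\times\{-1,+1\}$, with points $x=(j,s)$. Index the first $2n$ domains by pairs $(j,b)\in[n]\times\{-1,+1\}$.

- In domain $(j,b)$, the input is uniform on $\{(j,-1),(j,+1)\}$ and the label is $b$. The only base classifier is the constant $b$.
- In domain $p$, the input $(j,s)$ is uniform on $\mathcal X$ and the label is $s$. The only base classifier is $(j,s)\mapsto s$.

Each classifier is perfect on its domain. The exact weight $\mathsf Q((j,b)|x)$ equals $\frac{1/2}{1+1/(2n)}=\frac np$ if the first coordinate of $x$ is $j$, and is zero otherwise.

Let $(j_i,s_i)$, $i\in[m]$, be the inputs of $S_p$. Put $B_j=\sum_{i:j_i=j}s_i$, and let $b_j$ be its sign, with $b_j=1$ if $B_j=0$. Define

$$
f=\frac1n\sum_{j=1}^n\mathsf Q((j,b_j)|\cdot)\,b_j\in\mathcal F,\qquad\text{so that}\quad f(j,s)=\frac{b_j}p.
$$

Since $f$ is nonzero and does not depend on $s$, we have $\mathcal L(\mathcal D_p,f)=1/2$. Since $\rho<1/p$, example $i$ incurs a margin loss exactly when $s_i\ne b_{j_i}$. Hence

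$$
\mathcal L_\rho(\widehat{\mathcal D}_p,f)=\frac1m\sum_{i=1}^m\frac{1-s_ib_{j_i}}2=\frac12-\Gamma,\qquad\text{where}\quad\Gamma=\frac1{2m}\sum_{j=1}^n|B_j|.
$$

Each $B_j$ is a sum of $m$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $1/n$. With $\mu=m/n\ge1$,

$$
\mathbb EB_j^2=\mu,\qquad\mathbb EB_j^4=\mu+\frac{3m(m-1)}{n^2}\le4\mu^2.
$$

Hölder's inequality, $\mathbb EB_j^2\le(\mathbb E|B_j|)^{2/3}(\mathbb EB_j^4)^{1/3}$, gives $\mathbb E|B_j|\ge\sqrt\mu/2$. Thus $\mathbb E\Gamma\ge\frac14\sqrt{n/m}$. Replacing one example changes $\sum_j|B_j|$ by at most $2$, and so changes $\Gamma$ by at most $1/m$. McDiarmid's inequality with $t=\frac18\sqrt{n/m}$ shows that $\Gamma>\frac18\sqrt{n/m}$ with probability at least $1-e^{-n/32}$. $\square$

*Proof of Proposition 2.* Let $n=1000$, $\mathcal X=[n]$ and $p=n+1$, and let every label be $+1$. For $l\le n$, let $\mathcal D_l$ be concentrated at $l$, and let $\mathcal D_p$ be uniform. Then $\mathsf Q(l|\cdot)=\frac n{n+1}\mathbf 1_{\{l\}}$ for $l\le n$. Use either of the following choices.

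- *Equal classes:* $\mathcal H_l=\{1\}$ for every $l$.
- *Symmetric classes:* $\mathcal H_l=\{\pm\mathbf 1_{\{l\}}\}$ for $l\le n$, and $\mathcal H_p=\{\pm1/n\}$.

In both cases, $\mathsf Q(l|\cdot)\in\mathcal G_l$ for $l\le n$. In the first case, $\mathfrak R_p(\mathcal H_l)=0$. In the second, $\mathfrak R_p(\{\pm h\})\le\mathbb E_{\mathcal D_p}|h(x)|=1/n$.

Take $m_p=10$, $\rho=1/20$, and $\lambda$ concentrated on domain $p$. For the inputs $x_1,\dots,x_{10}$ of $S_p$, let $f=\frac1{10}\sum_{i=1}^{10}\frac n{n+1}\mathbf 1_{\{x_i\}}\in\mathcal F$. This function exceeds $\rho$ on the sample and vanishes elsewhere. The left side of (1) is therefore at least $0.99$, while the right side is at most $0+0.04+\sqrt{\log(2002)/20}<0.66$. $\square$

## C Proofs of Lemma 1, Theorem 1 and Corollary 1

We use two textbook facts. Neither involves multiple sources, unions or domain weights.

**Single-source margin bound** (Koltchinskii and Panchenko, 2002; Mohri et al., 2018, Theorem 5.8). Fix a class $\mathcal G$ of real-valued functions, $\rho>0$ and $\eta\in(0,1)$. With probability at least $1-\eta$ over $S_k$, every $g\in\mathcal G$ satisfies

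$$
\mathcal L(\mathcal D_k,g)\le\mathcal L_\rho(\widehat{\mathcal D}_k,g)+\frac2\rho\,\mathfrak R_k(\mathcal G)+\sqrt{\frac{\log(1/\eta)}{2m_k}}.\tag{3}
$$

This is also the starting point of the published proof.

**Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Let $Z$ be a bounded function of independent variables $W_1,\dots,W_m$, and let $Z^{(i)}$ be any bounded function of all of them except $W_i$. Then $\operatorname{Var}Z\le\sum_i\mathbb E\big[(Z-Z^{(i)})^2\big]$. The first part of Corollary 1 does not need this fact.

*Proof of Lemma 1.* Fix $k$, and write $m=m_k$ and $\mathbf x=(x_1,\dots,x_m)$. For a class $\mathcal G$ and $s\in\{-1,+1\}^m$, let

$$
M_{\mathcal G}(s)=\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^ms_i\,g(x_i),\qquad Z_l=M_{\mathcal G_l}(\sigma).
$$

A linear functional has the same supremum on a set and on its convex hull, so $\mathfrak R_k(\mathcal F)=\mathbb E\max_lZ_l$.

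Given $\mathbf x$, draw $K_i\sim\mathsf Q(\cdot|x_i)$ for each $i$. Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_p$, with $(\mathbf x,K)$, $\varepsilon$ and $\sigma$ mutually independent. Set $\tau_i=\sigma_i\varepsilon_{K_i}$. Conditionally on $(\mathbf x,K,\varepsilon)$, each of the vectors $\tau$ and $\varepsilon_l\tau$ is uniform on $\{-1,+1\}^m$. Each is therefore a Rademacher vector independent of $\mathbf x$.

Since $\mathbb E[\varepsilon_l\varepsilon_j]$ is $1$ for $j=l$ and $0$ otherwise, we have $\mathbb E[\varepsilon_l\tau_i\mid\mathbf x,\sigma]=\sigma_i\mathsf Q(l|x_i)$. A supremum of expectations is at most the expectation of the supremum, so

$$
Z_l\le\mathbb E\big[M_{\mathcal H_l}(\varepsilon_l\tau)\,\big|\,\mathbf x,\sigma\big].\tag{4}
$$

*First bound.* Since $\varepsilon_l\mathcal H_l\subseteq\mathcal H$, we have $M_{\mathcal H_l}(\varepsilon_l\tau)\le M_{\mathcal H}(\tau)$, which does not depend on $l$. By (4),

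$$
\mathbb E\max_lZ_l\le\mathbb E\,M_{\mathcal H}(\tau)=\mathfrak R_k(\mathcal H).
$$

*Second bound.* Taking expectations in (4) gives $\mathbb EZ_l\le\mathfrak R_k(\mathcal H_l)$. Deleting the $i$th summand from the definition of $Z_l$ changes it by at most $\mathsf Q(l|x_i)/m$. The Efron–Stein inequality with $W_i=(x_i,\sigma_i)$ gives

$$
\sum_{l=1}^p\operatorname{Var}Z_l\le\frac1{m^2}\sum_{i=1}^m\mathbb E\Big[\sum_{l=1}^p\mathsf Q(l|x_i)^2\Big]\le\frac1m.
$$

By concavity of the square root,

$$
\mathbb E\max_lZ_l\le\max_l\mathbb EZ_l+\mathbb E\sqrt{\sum_l(Z_l-\mathbb EZ_l)^2}\le\max_l\mathfrak R_k(\mathcal H_l)+\frac1{\sqrt m}.\qquad\square
$$

*Proof of Theorem 1.* Apply (3) to $\mathcal F$ on each source, with $\eta=\delta/p$. With probability at least $1-\delta$, all $p$ inequalities hold for every $f\in\mathcal F$. On that event, take any $\lambda\in\Delta$, multiply the $k$th inequality by $\lambda_k$, and add. Both losses are linear in the distribution, and $\mathfrak R_k(\mathcal F)\le r_k$ by Lemma 1. This gives (2). $\square$

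*Proof of Corollary 1.* In the first case, $\mathcal H$ is one of the classes $\mathcal H_l$, so $r_k=\max_l\mathfrak R_k(\mathcal H_l)$ and (2) is (1).

In the second case, we use Khintchine's inequality with the constant of Szarek (1976): $\mathbb E|\sum_i\sigma_ia_i|\ge\|a\|_2/\sqrt2$ for every real vector $a$. It gives $\max_l\mathfrak R_k(\mathcal H_l)\ge\mathfrak R_k(\{\pm h\})\ge1/\sqrt{2m_k}$. Hence $r_k\le(1+\sqrt2)\max_l\mathfrak R_k(\mathcal H_l)$, and the claim follows from (2). $\square$
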